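\documentclass[aps,pre,preprint,amssymb]{revtex4-1}
\usepackage{amsmath,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bk}{\mathbf{k}}

\begin{document}

\title{Nearly in-phase synchronization of the square Kuramoto lattice by pinned vortex pairs, and its minimal control power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Delayed feedback can hold nonidentical oscillators exactly in phase, but the power it spends is set by the variance of the natural frequencies, however strong the coupling is. We ask how much power is needed if the order parameter only has to reach $1-\delta$. We answer this for the phase model with sinusoidal coupling on the periodic square lattice. For arbitrary frequencies, we prove that the uncontrolled lattice has a locally stable locked state with such an order parameter once the coupling exceeds the elementary cut bound for frequency locking by a factor that depends only on $\delta$. Up to this factor, phase order therefore costs no more power than frequency locking. For $N$ independent Gaussian frequencies of variance $\sigma^2$, a coupling of order $\sigma(\ln N)^{3/4}$ suffices with high probability, whereas the linearized theory requires $\sigma N^{1/2}$. For a fixed, sufficiently large coupling $\varepsilon$ and $N\to\infty$, the least power per oscillator over all controllers is $\sigma^2\exp[-\Theta((\varepsilon/\sigma)^{4/3})]$. Constant time-delays on an equally small fraction of the oscillators attain this law. The states contain a dilute array of vortex pairs, whose arrangement depends on the frequencies. We prove their existence and stability, not their spontaneous formation.
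\end{abstract}

\maketitle

\section{Introduction}

Coupled oscillators can agree in two senses~\cite{kura,pikov}. They are frequency locked if their phase differences stay bounded, and they are in phase if these differences are also small. The second property is the one needed when an array of oscillators has to serve as a common clock, for example on a multi-core chip~\cite{poll}. In a large network with local coupling it appears to be far more demanding than the first, since small phase lags between neighbors add up over long distances.

Novi\v{c}enko and Ratas~\cite{nr}, building on Refs.~\cite{pyr,nov}, showed that delayed feedback with properly tuned delays makes the in-phase state of a heterogeneous network exact and stable within the phase reduction. They also minimized the power of the control force. The minimum is proportional to the variance of the natural periods, and it depends neither on the gain, nor on the coupling strength, nor on the topology. The reason is that diffusive coupling exerts no force between equal phases, so the controller must compensate every detuning by itself. This raises the question that we study: how much of the work can the coupling take over if a small phase error is tolerated?

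The usual way to estimate the phase error is to linearize the coupling. The locked phases are then obtained by applying the pseudo-inverse $L^\dagger$ of the Laplacian to the frequencies. The gradient algorithm of Ref.~\cite{nr} and the optimization method of Ref.~\cite{sts} both rest on this formula. For a square lattice of $N$ oscillators with coupling $\varepsilon$ and independent frequencies of variance $\sigma^2$, it gives a mean-square phase of order $N\sigma^2/\varepsilon^2$~\cite{hpc}. Phase order would thus need $\varepsilon\gtrsim\sigma N^{1/2}$, or else a controller that cancels the long waves of the disorder, at a power of order $\sigma^4/\varepsilon^2$ per oscillator. Hong, Park and Choi~\cite{hpc} argued that the nonlinear lattice should be still less ordered than the linear one. Frequency locking on lattices was studied in Refs.~\cite{ssk,sm,lee}. In the numerical and heuristic analysis of Lee \textit{et al.}~\cite{lee}, the locking threshold grows as $\ln N$ and moving vortices are what destroys synchrony. Conditions for locking on general graphs~\cite{dcb,bacic} concern states with limited phase differences across the edges, and do not give order over long distances.

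In this work we show that the nonlinearity can create phase order. We consider the sinusoidal phase model on the periodic square lattice. No locked state exists unless the edges around every set of oscillators can carry the total detuning of that set. Theorem~\ref{th1} states that, if this condition holds with a sufficiently large constant margin, then there is a stable locked state with order parameter close to one. The margin depends neither on $N$ nor on the frequencies. Theorem~\ref{th2} deduces that the minimal control power is given by a convex problem, up to a constant factor in the coupling. For Gaussian frequencies (Theorem~\ref{th3}), the coupling $\sigma N^{1/2}$ of the linear theory is replaced by $\sigma(\ln N)^{3/4}$, and its power law by a stretched exponential. Both orders are optimal.

The states are built from vortex pairs pinned by the lattice. A dilute array of such pairs carries a current without a mean phase gradient. Stable single vortices are known from Refs.~\cite{pe,bram}, and stable configurations of the analogous screw dislocations were constructed in Ref.~\cite{ho}. Our construction of one pair follows these ideas. The main difficulty is to arrange a whole array so that the phase drift cancels on all length scales at once, although the numbers of pairs are integers and the pairs interact nonlinearly and at long range. We do this by minimizing a multiscale potential over all arrangements. Rounding by minimization of a long-range energy is reminiscent of electrostatic halftoning~\cite{half}. The exponent $3/4$ comes from the matching theorem of Leighton and Shor~\cite{ls,tal}, in the form given by Ding and Wirth~\cite{dw}, who derived from it the exponent $4/3$ for the random field Ising model.

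Section~\ref{sec_model} contains the results for arbitrary frequencies. The model is introduced in subsection~\ref{sub_model}. The main theorem is stated in subsection~\ref{sub_inph} and proved in subsections~\ref{sub_pairs} and~\ref{sub_pot}. The power is minimized in subsection~\ref{sub_pow}. Section~\ref{sec_rand} treats random frequencies, and Section~\ref{sec_concl} concludes. The vortex pair is constructed in the Appendix.

\section{Model description\label{sec_model}}

\subsection{Lattice of phase oscillators under control\label{sub_model}}

We place $N=n^2$ oscillators on the periodic lattice $(\mathbb{Z}/n\mathbb{Z})^2$, $n\ge3$. The edge $e=(i,a)$, $a=1,2$, joins the site $i$ to $i+\hat e_a$. A field on the edges is thus a two-component field on the sites. We put $(\nabla\psi)(i,a)=\psi_{i+\hat e_a}-\psi_i$ and $L=\nabla^T\nabla$. Scalar functions act on fields entry by entry, and the norms $\|\cdot\|_q$ are not normalized. The phases $\psi_i\in\mathbb{R}$ obey $\dot\psi_i=\omega_i+u_i+\varepsilon\sum_{j\sim i}\sin(\psi_j-\psi_i)$, that is,
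\begin{equation}
\dot\psi=\omega+u-\varepsilon\nabla^T\sin\nabla\psi .
\label{model}
\end{equation}
Here $\varepsilon>0$, and $u_i$ is the contribution of the control to the phase velocity. The order parameter and the power per oscillator are
\begin{equation}
r=\frac1N\Big|\sum_i\rme^{\rmi\psi_i}\Big|,\qquad
W=\limsup_{t\to\infty}\frac1{Nt}\int_0^t\|u(s)\|_2^2\,\rmd s .
\label{power}
\end{equation}
All our theorems concern Eq.~(\ref{model}).

Delayed feedback is a special case. Let $T_i$ be the natural periods, $T=2\pi/\Omega$ a reference period, $\tau_i$ the delays, and $g_i>-1$ the dimensionless gains (denoted $K_iC$ in Ref.~\cite{nr}). For a sinusoidal coupling function, such as that of the Stuart-Landau example in Ref.~\cite{nr}, the phase model derived there is Eq.~(\ref{model}) with
\begin{equation}
u_i=-g_i\Big[\dot\psi_i-\omega_i+\frac{\Omega}{T}(\tau_i-T_i)\Big].
\label{dfc}
\end{equation}
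In a locked state of period $T_{\rm sync}$ this equals $g_i\Omega(T_{\rm sync}-\tau_i)/T$ to first order. Hence $W$ is the normalized power of Ref.~\cite{nr} multiplied by $\Omega^2/(NT^2)$.

\subsection{Nearly in-phase synchronization regime\label{sub_inph}}

Let $\bar\omega$ be the mean frequency, and let $\partial A$ be the set of edges with exactly one end in a set of sites $A$. By the max-flow min-cut theorem~\cite{gale},
\begin{equation}
\Gamma(\omega):=\max_{A}\frac{|\sum_{i\in A}(\omega_i-\bar\omega)|}{|\partial A|}
=\min\{\|J\|_\infty:\ \nabla^TJ=\omega-\bar\omega\},
\label{cut}
\end{equation}
where $A$ runs over the nonempty proper subsets. A locked state $\psi^*+\bar\omega t$ of the uncontrolled lattice satisfies
\begin{equation}
\varepsilon\nabla^T\sin\nabla\psi^*=\omega-\bar\omega .
\label{lock}
\end{equation}
It can therefore exist only if $\Gamma(\omega)\le\varepsilon$. Our main result is a converse that also provides phase order.

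\begin{theorem}\label{th1}
There are absolute constants $\gamma_0,\kappa_0,C>0$ with the following property. Let $n\ge3$, $\omega\in\mathbb{R}^N$ and $\Gamma(\omega)\le\gamma\varepsilon$, where $0<\gamma\le\gamma_0$. Then Eq.~(\ref{lock}) has a solution such that
\begin{gather}
1-r\le\frac{\|\psi^*\|_2^2}{2N}\le C\gamma\ln\frac1\gamma,\label{order}\\
\sum_e\cos(\nabla\psi^*)_e\,(\nabla v)_e^2\ge\kappa_0\|\nabla v\|_2^2\quad\text{for all }v\in\mathbb{R}^N.\label{stab}
\end{gather}
In particular, the locked state is locally exponentially stable up to a common phase shift.
\end{theorem}

The estimate (\ref{order}) is optimal up to the logarithm. To see this, take $n$ even and $\omega=\varepsilon\nabla^TJ$, where $J$ is horizontal and equals $\gamma$ on the left half of the lattice and $-\gamma$ on the right half. In a locked state, $\sin\nabla\psi^*-J$ has the same flux through all vertical lines. The sum of $\sin\nabla\psi^*$ over the horizontal edges of one of the halves is then at least $\gamma N/2$ in modulus. Shift the phases so that $\sum_i\cos\psi_i^*=Nr$. The identity
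\begin{equation}
\sin x+\sin y-\sin(x+y)=\sin x\,(1-\cos y)+\sin y\,(1-\cos x)
\label{trig}
\end{equation}
and telescoping along the rows bound the same sum by $2n+2N(1-r)$. Thus $1-r\ge\gamma/4-1/n$.

To prove the theorem, we fix a field $J$ with $\varepsilon\nabla^TJ=\omega-\bar\omega$ and $\|J\|_\infty\le\gamma$. Let $\Pi=\nabla L^\dagger\nabla^T$ be the orthogonal projection onto gradients, and let $h(x)=x-\sin x$. If an edge field $x$ solves
\begin{equation}
x=\Pi D,\qquad D=J+h(x),
\label{fix}
\end{equation}
then $\Pi\sin x=\Pi J$. Hence $\psi^*=L^\dagger\nabla^TD$ solves Eq.~(\ref{lock}), and $\nabla\psi^*=x$. The linear theory neglects $h(x)$. We shall instead concentrate $h(x)$ on vortex pairs, in such a way that it cancels $J$ on large scales.

\subsection{Arrays of vortex pairs\label{sub_pairs}}

On the infinite lattice $\mathbb{Z}^2$, let $\Pi$ be the projection onto the $\ell^2$ closure of the gradients of finitely supported functions. Distances between edges are measured between their base sites, in the maximum norm. Our building block is provided by the following lemma, proved in the Appendix.

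\begin{lemma}\label{lem_pair}
There are an edge field $X$ on $\mathbb{Z}^2$ and constants $C$ and $\kappa\in(0,1)$ such that
\[
X=\Pi h(X),\qquad |X(e)|\le C(1+|e|)^{-2},\qquad \|\Pi(1-\cos X)\Pi\|_{2\to2}\le1-\kappa,
\]
and the moment $p=\sum_i h(X)(i)\in\mathbb{R}^2$ is nonzero.
\end{lemma}

Let $X^1=X$, and let $X^2$ be its rotation by a right angle. Their moments $p_1,p_2$ form a basis of $\mathbb{R}^2$. The fields $-X^a$ have the same properties, with moments $-p_a$.

\textit{Scales.} Let $m$ be a positive integer, which will later be fixed as an absolute constant. Put
\begin{equation}
b=\Big\lfloor\frac1{20m\sqrt\gamma}\Big\rfloor,\qquad R=20mb,\qquad\eta=b^{-3/4},
\end{equation}
so that $\|J\|_\infty\le R^{-2}$. We assume throughout that $b$ is sufficiently large in terms of $m$. The symbol $o(1)$ denotes a quantity that tends to zero as $b\to\infty$ at fixed $m$, uniformly in everything else. The constants $C$ and $c$ are absolute. In particular, they do not depend on $m$.

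If $n<R$, no pairs are needed. In this case $\|J\|_2\le\sqrt2\,n\gamma\le\sqrt{2\gamma}$, and the contraction principle solves Eq.~(\ref{fix}) with $\|x\|_2\le2\|J\|_2$. Then $\cos x\ge1/2$, and the Poincar\'e inequality gives $\|\psi^*\|_2^2/N\le Cn^2\gamma^2\le C\gamma$. From now on we assume $n\ge R$.

Choose $j_*$ with $R\le2^{-j_*}n<2R$. For $0\le j\le j_*$, cut both axes at the integer parts of the multiples of $2^{j-j_*}n$. This gives nested partitions into rectangles of level $j$, with sides between $2^jR$ and $2^{j+1}R$. The rectangles $Q$ of level $0$ are called cells. Let $E_j$ average each component of a field over the rectangles of level $j$. Put $\Delta_j=E_j-E_{j+1}$, with $E_{j_*+1}=0$. The $\Delta_j$ are mutually orthogonal projections whose sum is $E_0$.

\textit{Properties of $\Pi$.} We use the standard estimates
\begin{equation}
|\Pi(e,e')|\le\frac{C}{(1+|e-e'|)^2},\quad
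|\nabla\Pi(e,e')|\le\frac{C}{(1+|e-e'|)^3},\quad
\|\Pi\|_{q\to q}\le C_q
\label{cz}
\end{equation}
for $1<q<\infty$, where the difference $\nabla$ acts on either base site. They hold on $\mathbb{Z}^2$ and, uniformly in $n$, on the periodic lattice. The first two follow from a dyadic decomposition of the Fourier symbol and Poisson summation. The third is then the Calder\'on-Zygmund theorem~\cite{stein}.

To separate short and long distances, let $\rho=(I-L/8)^b$ act on each component. This is the transition matrix of $b$ steps of a lazy random walk. It has range $b$, its entries are at most $C/b$, it commutes with $\Pi$, and $0\le\rho\le I$ as an operator. We write
\begin{equation}
\Pi=\Pi_b+\rho\Pi,\qquad \Pi_b=\frac18\nabla\sum_{l=0}^{b-1}(I-L/8)^l\,\nabla^T .
\label{split}
\end{equation}
The operator $\Pi_b$ has range at most $b+1$, so its kernel is the same as on $\mathbb{Z}^2$. As operators, $0\le\Pi_b\le\Pi$ and $0\le\rho\Pi\le\rho$. Let $\|\cdot\|_*$ denote the larger of the $\ell^1$ and $\ell^\infty$ operator norms. The inequality $\rho\Pi\le\rho$, and the first bound in (\ref{cz}) summed over distances up to $2b+1$, give respectively
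\begin{equation}
|\rho\Pi(e,e')|\le C/b,\qquad\|\Pi_b\|_*\le C\ln b .
\label{pib}
\end{equation}

\begin{lemma}\label{lem_pi}
For every edge field $f$ and every level $j$:
\begin{enumerate}
\item[(a)] each component of $\Pi f$ varies by at most $C\|f\|_\infty\ln R$ over a cell;
\item[(b)] $\|\Delta_j\Pi f\|_\infty\le C\|f\|_\infty$;
\item[(c)] $\|\Pi\Delta_jf\|_\infty\le C\|\Delta_jf\|_\infty\ln(2^jR)$;
\item[(d)] $\|\rho\Pi(f-E_0f)\|_\infty\le Cb^{-1}\max_Q\|f\|_{\ell^1(Q)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=j_*$ the left-hand sides of (b) and (c) vanish. Given a rectangle of diameter $\ell$ from one of the partitions, split $f$ into the part within distance $2\ell$ of it and the rest. By (\ref{cz}), the image of the rest under $\Pi$ varies by at most $C\|f\|_\infty$ over the rectangle. The image of the near part is at most $C\|f\|_\infty\ln\ell$ pointwise and at most $C\ell\|f\|_\infty$ in $\ell^2$. For a cell this gives (a), and for a rectangle of level $j+1$ it gives (b).

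In (c), the field $\Delta_jf$ has zero sum on each rectangle of level $j+1$. Use the first bound in (\ref{cz}) on the rectangles within distance $10\cdot2^jR$ of the point of evaluation, and the second bound on all others. For (d), argue in the same way with cells. The boundedly many near cells contribute $C/b$ by (\ref{pib}), and the others contribute $C/R^2$ in total, both multiplied by $\max_Q\|f\|_{\ell^1(Q)}$.
\end{proof}

\textit{Arrangements.} In every cell we mark the $2m$ sites with coordinates $(5b+10bl,5b)$, $0\le l<2m$, relative to its lower left corner. We call them slots, and assign $m$ of them to $a=1$ and the others to $a=2$. Distinct slots are at least $10b$ apart. Let $B_s$ be the set of edges within distance $b$ of the slot $s$.

An arrangement $\bk$ consists of two integers $k_{Q,1},k_{Q,2}$ for every cell. At the first $\min(|k_{Q,a}|,m)$ slots $s$ of type $a$ in $Q$ we place the field $\mathrm{sgn}(k_{Q,a})1_{B_s}X^a(\cdot-s)$. The sum of all these fields is denoted by $\chi$. Pairs that do not fit into the slots are represented by a fictitious field $U$. On $Q$ it has the constant value
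\[
U=|Q|^{-1}\sum_a\mathrm{sgn}(k_{Q,a})\,(|k_{Q,a}|-m)_+\,p_a .
\]

We also cut off the nonlinearity. Take a smooth function $\zeta$ with $\zeta(y)=y$ for $|y|\le\eta$, and with $|\zeta|\le2\eta$, $0\le\zeta'\le1$ and $|\zeta''|\le C/\eta$ everywhere. Put $f_e(y)=h(\chi_e+\zeta(y))-h(\chi_e)$. Then $f_e(0)=0$ and
\begin{equation}
0\le f_e'\le1-\cos\chi_e+2\eta,\qquad|f_e''|\le C/\eta,\qquad|f_e|\le C\eta(\chi_e^2+\eta^2).
\label{fb}
\end{equation}
In place of Eq.~(\ref{fix}) we consider
\begin{equation}
x=\Pi D,\qquad D=J+h(\chi)+U+F,\qquad F=f(y),\qquad y=x-\chi .
\label{aux}
\end{equation}
A solution with $U=0$ and $\|y\|_\infty\le\eta$ solves Eq.~(\ref{fix}). We call a diagonal operator $V$ \textit{admissible} if $0\le V\le1-\cos\chi+2\eta$. All derivatives and difference quotients of $f$ are admissible.

\begin{lemma}\label{lem_lin}
Let $q=16/15$. For every arrangement and every admissible $V$:
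\begin{enumerate}
\item[(a)] $\|\Pi V\Pi\|_{2\to2}\le1-\kappa/2$;
\item[(b)] $I-V\Pi_b$ is invertible, and $\|(I-V\Pi_b)^{-1}\|_*\le C\ln b$;
\item[(c)] the symmetric operator $S=(I-V\Pi_b)^{-1}V$ satisfies $\|\rho S\|_{\infty\to\infty}\le C\eta\ln^2b$ and $\|S\rho\Pi\|_{q\to q}\le b^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_0=\min(V,1-\cos\chi)$, so that $0\le V-V_0\le2\eta$. Write $V_0=\sum_sV_s$, with $V_s$ supported in $B_s$. By Lemma~\ref{lem_pair}, $\mathrm{tr}\,V_s\le C$. Computing on $\mathbb{Z}^2$ and using $\Pi_b\le\Pi$, we also get
\begin{equation}
\|V_s^{1/2}\Pi_bV_s^{1/2}\|_{2\to2}\le1-\kappa .
\label{one}
\end{equation}
Neither $\Pi_b$ nor $\rho$ connects different sets $B_s$. Thus $V_0^{1/2}(\Pi_b+\rho)V_0^{1/2}$ is block diagonal, and the blocks $V_s^{1/2}\rho V_s^{1/2}$ have trace at most $C/b$. Since $\Pi\le\Pi_b+\rho$,
\[
\|\Pi V_0\Pi\|_{2\to2}=\|V_0^{1/2}\Pi V_0^{1/2}\|_{2\to2}\le1-\kappa+C/b,
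\]
and (a) follows.

By (\ref{one}), the operator $S_s=V_s^{1/2}(I-V_s^{1/2}\Pi_bV_s^{1/2})^{-1}V_s^{1/2}$ has $\ell^2$ norm at most $2/\kappa$. It satisfies
\[
S_s=V_s+V_s(\Pi_b+\Pi_bS_s\Pi_b)V_s .
\]
The operator in brackets has bounded entries, so the absolute values of all entries of $S_s$ sum to at most $C$. For $S_0=\sum_sS_s$ this yields $\|S_0\|_*\le C$. It also yields $\|\rho S_0\|_{\infty\to\infty}\le C/b$, since a row of $\rho$ meets at most one $B_s$. Now $(I-V_0\Pi_b)^{-1}=I+S_0\Pi_b$ has $*$-norm at most $C\ln b$, while $\|(V-V_0)\Pi_b\|_*\le C\eta\ln b$. A Neumann series proves (b).

Finally,
\[
S-S_0=(I-V\Pi_b)^{-1}(V-V_0)(I-\Pi_bV_0)^{-1}
\]
has $*$-norm at most $C\eta\ln^2b$. Hence $\|S\rho\|_{1\to1}=\|\rho S\|_{\infty\to\infty}\le C\eta\ln^2b$ and $\|S\rho\|_{\infty\to\infty}\le C$. Riesz-Thorin interpolation and (\ref{cz}) give $\|S\rho\Pi\|_{q\to q}\le C(\eta\ln^2b)^{15/16}\le b^{-1/2}$.
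\end{proof}

By part (a), the map $x\mapsto\Pi D$ in Eq.~(\ref{aux}) is an $\ell^2$ contraction on the range of $\Pi$. Every arrangement therefore has a unique solution. The bounds (\ref{fb}) give $\|F\|_{\ell^1(Q)}\le C(m\eta+\eta^3R^2)=o(1)$. Since $h(X)$ is summable and $\|J\|_\infty\le R^{-2}$, we obtain
\begin{equation}
\Big|\sum_{i\in Q}D(i)-k_{Q,1}p_1-k_{Q,2}p_2\Big|\le C
\label{cellsum}
\end{equation}
for every arrangement and every cell.

\subsection{Multiscale potential for the arrangement of the pairs\label{sub_pot}}

We select the arrangement by minimizing
\begin{equation}
\Phi(\bk)=\sum_{j=0}^{j_*}\mu_j\|\Delta_jD\|_2^2,\qquad\mu_j=R^2\,2^{3j/2},
\label{pot}
\end{equation}
where $D$ solves Eq.~(\ref{aux}). A minimizer exists, because $\Phi\ge\|E_0D\|_2^2$ tends to infinity with $\bk$ by (\ref{cellsum}). The weights grow slowly enough for a single pair to have a bounded self-energy, and fast enough to control the phases. To use minimality, we need the response of $D$ to one pair.

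\begin{lemma}\label{lem_step}
Fix an arrangement and its solution, and let $S$ be the operator of Lemma~\ref{lem_lin} for $V=f'(y)$. If one integer $k_{Q,a}$ is changed by $\pm1$, then the change $\delta D$ of $D$ satisfies
\begin{equation}
(I-S\rho\Pi)\,\delta D=Z,\qquad\|Z-z\|_1=o(1),
\label{resp}
\end{equation}
where $z$ is supported in $Q$, $\|z\|_1\le C$ and $\sum_iz(i)=\pm p_a+o(1)$. Moreover,
\begin{equation}
\sum_j\mu_j\|\Delta_j\delta D\|_2^2\le C .
\label{self}
\end{equation}
\end{lemma}

\begin{proof}
Let $z$ be the change of $h(\chi)+U$. There are two cases. Either $\delta\chi=\pm1_{B_s}X^a(\cdot-s)$ and $z=h(\delta\chi)$, or $\delta\chi=0$ and $z=\pm p_a1_Q/|Q|$. In both cases $z$ has the stated properties. The field $\beta=\Pi_bz-\delta\chi$ is supported within distance $b+1$ of $Q$, and
\begin{equation}
\|\beta\|_1\le C\ln b,\qquad\|\beta\|_\infty\le C/b .
\label{beta}
\end{equation}
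These bounds follow directly from (\ref{pib}) and the decay of $X$, except for the second bound in the first case. For that one we compute on $\mathbb{Z}^2$, with $s=0$. The equation $X^a=\Pi h(X^a)$ gives
\[
\beta=-\rho\Pi z\mp\Pi\big[1_{B_s^c}h(X^a)\big]\pm1_{B_s^c}X^a,
\]
and each of the three terms is at most $C/b$.

The change of $F$ is $\delta F=f(y+\delta y)-f(y)+\theta_1$, where $\theta_1$ accounts for the change of the function $f$ itself. In the second case $\theta_1=0$. In the first case $\theta_1$ is supported in $B_s$, where either the old or the new $\chi$ vanishes. Equation~(\ref{trig}) then gives $|\theta_1|\le C(\eta|\delta\chi|^2+\eta^2|\delta\chi|)$, so $\|\theta_1\|_1\le C\eta$.

With an admissible difference quotient $V_*$, we have
\[
\delta y=(\beta+\rho\Pi z)+\Pi(V_*\delta y+\theta_1).
\]
The last term lies in the range of $\Pi$, where $\Pi V_*$ is a contraction by Lemma~\ref{lem_lin}(a). Since $\|\rho z\|_2^2\le C/b$, it follows that
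\[
\|\delta y\|_2^2\le C\big(\|\beta\|_2^2+\|\rho z\|_2^2+\|\theta_1\|_2^2\big)\le Cb^{-1}\ln b .
\]
By Taylor's formula and (\ref{fb}),
\[
\delta F=V\delta y+\theta_2,\qquad\|\theta_2\|_1\le C\eta+C\eta^{-1}\|\delta y\|_2^2\le Cb^{-1/4}\ln b .
\]
We insert $\delta y=\rho\Pi\,\delta D+\Pi_b\delta F+\beta$ and solve for $\delta F$. As $\delta D=z+\delta F$, this gives the equation in (\ref{resp}) with
\[
Z=z+(I-V\Pi_b)^{-1}(V\beta+\theta_2).
\]
The support of $\beta$ meets at most $2m$ sets $B_s$, so $\|V\beta\|_1\le C(m/b+\eta\ln b)$. Lemma~\ref{lem_lin}(b) now shows that $\|Z-z\|_1=o(1)$.

In particular $\|Z\|_1\le C$, and Lemma~\ref{lem_lin}(c) gives $\|\delta D-Z\|_q\le Cb^{-1/2}$. By H\"older's inequality, every edge field $G$ satisfies
\[
\|E_jG\|_2^2\le(2^jR)^{-2}\|G\|_1^2,\qquad\|E_jG\|_2^2\le(2^jR)^{-7/4}\|G\|_q^2 .
\]
We apply the first inequality to $Z$ and the second to $\delta D-Z$. Since $\|\Delta_jG\|_2\le\|E_jG\|_2$, the sum in (\ref{self}) is at most $C\sum_j2^{-j/2}+CR^{1/4}b^{-1}\sum_j2^{-j/4}\le C$.
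\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Let $\bk$ minimize $\Phi$, and let $S$ be as in Lemma~\ref{lem_step}.

\textit{Step 1: cancellation on all scales.} The field $\varphi=\sum_j\mu_j\Delta_jD$ is constant on each cell. Define $\xi$ by
\begin{equation}
\xi=\varphi+\Pi\rho S\xi .
\label{adj}
\end{equation}
This is possible because $I-\Pi\rho S$ is the transpose of the invertible operator $I-S\rho\Pi$. For each change considered in Lemma~\ref{lem_step} we have $\langle\varphi,\delta D\rangle=\langle\xi,Z\rangle$. Minimality and (\ref{self}) imply
\[
0\le\delta\Phi\le2\langle\xi,Z\rangle+C .
\]
By (\ref{adj}) and Lemmas~\ref{lem_pi}(a) and~\ref{lem_lin}(c), $\xi$ varies over a cell by at most $C\eta\ln^2b\,\ln R\,\|\xi\|_\infty=o(1)\|\xi\|_\infty$. Hence
\[
\langle\xi,Z\rangle=\pm\,\xi(i)\cdot p_a+o(1)\|\xi\|_\infty\qquad\text{for every }i\in Q .
\]
Both signs and both values of $a$ are available in every cell, and $p_1,p_2$ form a basis. Therefore $\|\xi\|_\infty\le C+o(1)\|\xi\|_\infty$, that is, $\|\xi\|_\infty\le C$. We apply $\Delta_j$ to Eq.~(\ref{adj}). Lemma~\ref{lem_pi}(b) shows that $\Delta_j\varphi=\mu_j\Delta_jD$ is bounded by $C$, so
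\begin{equation}
\|\Delta_jD\|_\infty\le CR^{-2}2^{-3j/2},\qquad0\le j\le j_* .
\label{key}
\end{equation}

\textit{Step 2: all pairs fit into the slots.} Summing (\ref{key}) over $j$ gives $\|E_0D\|_\infty\le CR^{-2}$. By (\ref{cellsum}), $|k_{Q,a}|\le C_1$ for a constant $C_1$ that does not depend on $m$. We now fix $m\ge C_1$, and then take $\gamma_0$ so small that $b$ is as large as required. Thus $U=0$. From here on $m$ is an absolute constant, and $\|D\|_{\ell^1(Q)}\le C$ for every cell.

\textit{Step 3: the cutoff is inactive.} Since $f(0)=0$, we have $F=V_*y$ with an admissible $V_*$. Equations (\ref{split}) and (\ref{aux}) give
\[
(I-\Pi_bV_*)\,y=[\Pi_bh(\chi)-\chi]+\Pi_bJ+\rho\Pi(D-E_0D)+\sum_j\rho\Pi\Delta_jD .
\]
The first term is a sum of fields $\beta$ with disjoint supports, so it is at most $C/b$ by (\ref{beta}). The second is at most $CR^{-2}\ln b$ by (\ref{pib}). The third is at most $C/b$ by Lemma~\ref{lem_pi}(d). The fourth is at most $CR^{-2}\ln R$ by Lemma~\ref{lem_pi}(c) and (\ref{key}). The transpose of Lemma~\ref{lem_lin}(b) yields
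\[
\|y\|_\infty\le Cb^{-1}\ln b<\eta .
\]
Hence $x$ solves Eq.~(\ref{fix}), and $\psi^*=L^\dagger\nabla^TD$ solves Eq.~(\ref{lock}). Moreover, $1-\cos x=f'(y)$ is admissible. Lemma~\ref{lem_lin}(a) therefore gives (\ref{stab}) with $\kappa_0=\kappa/2$.

\textit{Step 4: the phases are small.} Let $\|v\|_2=1$ and $G=\nabla L^\dagger v$, so that $\langle\psi^*,v\rangle=\langle D,G\rangle$. The components of $G$ have zero mean, and the Fourier transform shows that $\|\nabla G\|_2\le1$. The level $j_*$ contributes nothing to $\langle D,G\rangle$. For $j<j_*$, the Poincar\'e inequality on the rectangles of level $j+1$ and (\ref{key}) give
\[
|\langle\Delta_jD,G\rangle|\le\|\Delta_jD\|_2\,\|G-E_{j+1}G\|_2\le C\sqrt N\,R^{-1}2^{-j/2}.
\]
The effective resistance within a cell between any two of its sites is at most $C\ln R$. Thus $|G-E_0G|\le C\sqrt{\ln R}\,\|\nabla G\|_{\ell^2(Q)}$ on $Q$. There are at most $N/R^2$ cells, so
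\[
|\langle D-E_0D,G\rangle|=|\langle D,G-E_0G\rangle|\le C\sqrt{\ln R}\sum_Q\|\nabla G\|_{\ell^2(Q)}\le CR^{-1}\sqrt{N\ln R}.
\]
Adding these bounds and maximizing over $v$, we obtain $\|\psi^*\|_2^2/N\le CR^{-2}\ln R\le C\gamma\ln(1/\gamma)$. The first inequality in (\ref{order}) follows from $r\ge N^{-1}\sum_i\cos\psi_i^*$.
\end{proof}

\subsection{Minimal power of the control\label{sub_pow}}

For $\delta\in(0,1)$, let $W_\delta$ be the infimum of the power (\ref{power}) over all solutions of Eq.~(\ref{model}) whose phase differences stay bounded and which satisfy $\liminf_{t\to\infty}r\ge1-\delta$. Every locally square integrable $u(t)$ is allowed. The controller may thus be centralized and time dependent, and it may know the frequencies. The initial state plays no role, because such a controller can steer between any two states with finite energy. We compare $W_\delta$ with the value of a convex problem,
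\begin{equation}
W_{\rm cut}(\lambda)=\frac1N\min\{\|u\|_2^2:\ \Gamma(\omega+u)\le\lambda\}.
\end{equation}
Note that $W_{\rm cut}(0)$ is the variance of the frequencies. This is the minimal power found in Ref.~\cite{nr} for the exactly in-phase state.

\begin{theorem}\label{th2}
For every $\delta\in(0,1)$ there is $\gamma_\delta>0$ such that, for all $n\ge3$, $\omega$ and $\varepsilon$,
\begin{equation}
W_{\rm cut}(\varepsilon)\le W_\delta\le W_{\rm cut}(\gamma_\delta\varepsilon).
\end{equation}
The lower bound holds even without the requirement on $r$. For every constant $u$ with $\Gamma(\omega+u)\le\gamma_\delta\varepsilon$, the delayed feedback (\ref{dfc}), with suitable constant delays and acting only where $u_i\ne0$, has a locally stable locked state with $r\ge1-\delta$ and power $\|u\|_2^2/N$.
\end{theorem}

\begin{proof}
Suppose that the phase differences are bounded, and average Eq.~(\ref{model}) over $[0,t]$. The left-hand side differs from a constant vector by $O(1/t)$, and the average of $\sin\nabla\psi$ is bounded by one. The average of $u$ is therefore within $O(1/t)$ of the set $\{u:\Gamma(\omega+u)\le\varepsilon\}$. Jensen's inequality gives $W\ge W_{\rm cut}(\varepsilon)$.

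Choose $\gamma_\delta\le\gamma_0$ so that the right-hand side of (\ref{order}) is at most $\delta$. Let $\Gamma(\omega+u)\le\gamma_\delta\varepsilon$, and let $\omega_{\rm s}$ be the mean of $\omega+u$. Theorem~\ref{th1}, applied to the frequencies $\omega+u$, gives a locked state $\psi^*+\omega_{\rm s}t$ with $r\ge1-\delta$. Put $g_i=0$ where $u_i=0$. Elsewhere take any nonzero $g_i>-1$ and
\begin{equation}
\tau_i=T_i-\frac T\Omega\Big(\frac{u_i}{g_i}+\omega_{\rm s}-\omega_i\Big).
\end{equation}
Equations (\ref{model}) and (\ref{dfc}) become
\[
(1+g_i)(\dot\psi_i-\omega_{\rm s})=\omega_i+u_i-\omega_{\rm s}-\varepsilon(\nabla^T\sin\nabla\psi)_i ,
\]
with the prescribed constants $u_i$. The locked state solves this system, and on it the feedback (\ref{dfc}) takes the values $u_i$. It is stable by (\ref{stab}), since all the factors $1+g_i$ are positive. Minimizing over $u$ gives the upper bound.
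\end{proof}

\section{Lattice with random frequencies\label{sec_rand}}

We now apply the results to the standard model of a disordered lattice~\cite{ssk,hpc,lee}.

\begin{theorem}\label{th3}
Let the $\omega_i$ be independent, identically distributed Gaussian variables of variance $\sigma^2$, and fix $\delta\in(0,1)$. There are absolute constants $c,C>0$ and constants $c_\delta,C_\delta>0$ such that the following statements hold with probability tending to one as $N\to\infty$.
\begin{enumerate}
\item[(a)] If $\varepsilon\ge C_\delta\sigma(\ln N)^{3/4}$, then the uncontrolled lattice has a locally stable locked state with $r\ge1-\delta$. If $\varepsilon\le c\sigma(\ln N)^{3/4}$, then it has no locked state.
\item[(b)] If $\varepsilon/\sigma\ge C_\delta$ is fixed, then
\begin{equation}
\sigma^2\rme^{-C(\varepsilon/\sigma)^{4/3}}\le W_\delta\le\sigma^2\rme^{-c_\delta(\varepsilon/\sigma)^{4/3}} .
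\end{equation}
The upper bound is achieved in a locally stable state, by delayed feedback with constant delays on at most $N\rme^{-c_\delta(\varepsilon/\sigma)^{4/3}}$ oscillators.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that the $\omega_i$ are standard Gaussian variables. Write $\omega(A)=\sum_{i\in A}\omega_i$. For a square $\Lambda\subset\mathbb{Z}^2$ with $\ell\ge7$ sites on a side, let
\[
M_\ell=\max_{\emptyset\ne A\subseteq\Lambda}\frac{|\omega(A)|}{|\partial A|},
\]
where the boundary is taken in $\mathbb{Z}^2$. The maximum is attained on a connected set. We use the known estimate
\begin{equation}
c(\ln\ell)^{3/4}\le\mathbb{E}M_\ell\le C(\ln\ell)^{3/4};
\label{dw}
\end{equation}
see Theorem~1.6, Proposition~2.2 and Eq.~(11) in the arXiv version of Ref.~\cite{dw}. Since $|\partial A|\ge4|A|^{1/2}$, the function $M_\ell$ is $1$-Lipschitz in $\omega$. Gaussian concentration gives
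\begin{equation}
\mathbb{P}(|M_\ell-\mathbb{E}M_\ell|>s)\le2\rme^{-s^2/2}.
\label{conc}
\end{equation}

\textit{Flows inside a square.} Let $|A|\le\ell^2/2$, and let $\partial_\Lambda A$ be the part of $\partial A$ inside $\Lambda$. We claim that $|\partial A|\le9|\partial_\Lambda A|$. If $A$ contains no full row or column of $\Lambda$, then each row or column that meets $A$ has at least one inner and at most two outer boundary edges. If $A$ contains, say, a full row, then at least $\ell/2$ columns have an inner boundary edge, while there are at most $4\ell$ outer ones. This proves the claim.

Next, $|\omega(\Lambda)|\le4\ell M_\ell$ and $4|A|\le\ell|\partial A|$. Hence
\[
\big|\omega(A)-|A|\,\omega(\Lambda)/\ell^2\big|\le2M_\ell|\partial A|\le18M_\ell|\partial_\Lambda A| .
\]
The two outer expressions do not change when $A$ is replaced by $\Lambda\setminus A$. By the max-flow min-cut theorem, $\omega-\omega(\Lambda)/\ell^2=\nabla^TJ$ on $\Lambda$ for a flow inside $\Lambda$ with $\|J\|_\infty\le18M_\ell$.

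\textit{Part (a).} Taking $\ell=n$ gives $\Gamma(\omega)\le18M_n$. Testing (\ref{cut}) on the subsets of a square of side $n-1$ gives $\Gamma(\omega)\ge M_{n-1}-n|\bar\omega|/4$, where $n\bar\omega$ is a standard Gaussian variable. Both assertions now follow from (\ref{dw}), (\ref{conc}), Theorem~\ref{th1} and the necessary condition $\Gamma(\omega)\le\varepsilon$.

\textit{Upper bound in (b).} Put $\lambda=\gamma_\delta\varepsilon$ and $\ell=\lfloor\exp(c\lambda^{4/3})\rfloor$, with $c$ so small that $\mathbb{E}M_\ell\le\lambda/44$. Pack the lattice with $\lfloor n/\ell\rfloor^2$ disjoint squares of side $\ell$. Call a square good if its value of $M_\ell$ is at most $\lambda/22$. By (\ref{conc}), a square is bad with probability $P_{\rm bad}\le2\exp(-c\lambda^2)$.

On the bad squares and on the $o(N)$ uncovered sites, put $u_i=-\omega_i$. In a good square $\Lambda$, put $u_i=-\omega(\Lambda)/\ell$ on the bottom row and $u_i=0$ elsewhere. The field $u+\omega(\Lambda)/\ell^2$ is then carried by a vertical flow inside $\Lambda$ of size at most $|\omega(\Lambda)|/\ell\le4M_\ell$. Adding the flow found above, we get $\Gamma(\omega+u)\le\lambda$.

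In each square, the expected power per site is at most $1/\ell+(3P_{\rm bad})^{1/2}$, by the Cauchy-Schwarz inequality. The expected fraction of controlled sites is at most $1/\ell+P_{\rm bad}$. The squares are independent, so the law of large numbers and Theorem~\ref{th2} give the assertion.

\textit{Lower bound in (b).} Now take $\ell=\lceil\exp(C\varepsilon^{4/3})\rceil$, with $C$ so large that $\mathbb{E}M_\ell\ge3\varepsilon+2$, and pack the lattice as before. By (\ref{conc}), with probability tending to one, at least $N/(2\ell^2)$ squares contain a set $A$ with $|\omega(A)|\ge3\varepsilon|\partial A|$, and also $\ell|\bar\omega|\le\varepsilon$. Let $u$ attain $W_{\rm cut}(\varepsilon)$. It has zero mean. For each of these sets,
\[
|u(A)|\ge|\omega(A)|-|A||\bar\omega|-\varepsilon|\partial A|\ge\varepsilon|\partial A|,
\]
and so $\sum_{i\in A}u_i^2\ge\varepsilon^2|\partial A|^2/|A|\ge16\varepsilon^2$. Summing over the squares gives $W_\delta\ge W_{\rm cut}(\varepsilon)\ge8\varepsilon^2/\ell^2$.
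\end{proof}

\section{Conclusions\label{sec_concl}}

For sinusoidally coupled phase oscillators on the periodic square lattice, nearly in-phase synchronization is no more expensive than frequency locking, up to a constant factor in the coupling. This holds for every set of frequencies, both for the coupling needed without control and for the power needed at a given coupling. For Gaussian frequencies, any fixed tolerance lowers the power from the coupling-independent value of Ref.~\cite{nr} to a stretched exponential in $\varepsilon/\sigma$. No controller can improve the exponent $4/3$.

The formula based on $L^\dagger$ therefore does not bound the order of all stable states. For couplings between the orders $\sigma(\ln N)^{3/4}$ and $\sigma N^{1/2}$ it predicts a vanishing order parameter, and yet stable states with $r$ close to one exist. This does not contradict simulations started from uniform or random phases~\cite{hpc,lee}. Our states have to be prepared, and we make no claim about the size of their basins.

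The construction uses the natural frequencies, and we have not tried to obtain practical values of the constants. It remains open whether an adaptive algorithm that treats the oscillators as black boxes can find such states efficiently. Extending the proof to three and four dimensions, where the linear theory also predicts disorder, would require a stable localized defect with a nonzero moment. We do not know whether one exists there.

\appendix*
\section{Construction of a stable vortex pair}

Here we prove Lemma~\ref{lem_pair}. It is convenient to place the sites at $(\mathbb{Z}+\frac12)^2$, so that the origin is the center of a plaquette. We call the four edges of this plaquette the core edges.

\textit{One vortex.} We use the reduction to a wedge by symmetry, as in Refs.~\cite{pe,bram}. Let $\alpha$ be the polar angle, and let $\nu$ be the field of its increments along the edges. Then $|\nu|=\pi/2$ on the core edges, $|\nu|\le\pi/4$ on all other edges, and $\nu=O(|e|^{-1})$. Assign to each plaquette the logarithm of the distance of its center from the origin, and assign $0$ to the central plaquette. The differences of these values across the edges, suitably oriented, form a field $\nu_0$ with $\nabla^T\nu_0=0$. By the Cauchy-Riemann equations, $\sin\nu-\nu_0=O(|e|^{-2})$. In particular, this difference is in $\ell^2$.

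Consider the wedge of sites $|i_2|\le i_1$, in which $|\alpha|\le\pi/4$. Every edge of the lattice lies in this wedge or in one of its three rotations. We minimize
\[
\sum_{e\text{ in the wedge}}\big[\cos\nu_e-\cos(\nu+\nabla v)_e\big]
\]
over the functions $v$ that vanish on the two diagonals and for $i_1>l$, subject to $|\alpha+v|\le\pi/4$. This problem is strictly convex, so its minimizer is unique and odd in $i_2$. The torque $\sum_{j\sim i}\sin[(\alpha+v)_j-(\alpha+v)_i]$ vanishes at every free site, even if the constraint is active there. Indeed, if $(\alpha+v)_i=\pi/4$, then the torque is nonpositive by the constraint and nonnegative by minimality. The value $-\pi/4$ is treated in the same way.

For $|\nu|\le\pi/4$ and $|\nu+z|\le\pi/2$ one has $\cos\nu-\cos(\nu+z)\ge z\sin\nu+cz^2$. On the core edge $\nabla v=0$. Comparing with $v=0$ and using $\langle\nu_0,\nabla v\rangle=0$, we find $c\|\nabla v\|_2\le\|\sin\nu-\nu_0\|_2$, uniformly in $l$.

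Let $l\to\infty$ along a subsequence for which $v$ converges pointwise, and extend the limit to the plane by invariance under rotations by a right angle. The extension is odd under reflection in the diagonals, so the torques vanish on the diagonals as well. The field $w=\nu+\nabla v$ thus satisfies $\nabla^T\sin w=0$. Its circulation is $2\pi$ around the central plaquette and zero around all others. It belongs to $\ell^3$, and it differs from each of its translates by an element of $\ell^2$.

If $|\alpha+v|=\pi/4$ at an interior site of the wedge, then the balance of torques forces the same value of $\alpha+v$ at its neighbors. The value would propagate along the column to both diagonals, which is impossible. Hence $|w|<\pi/2$ off the core edges. Since $w$ tends to zero at infinity, $\cos w\ge c_0>0$ off the core edges. On the core edges $\cos w=0$.

\textit{Two vortices.} Let $w^d$ be the translate of $w$ by $d\hat e_1$, and put $X_0=w-w^d\in\ell^2$. The field $\sin w-\sin w^d$ is in $\ell^2$ and has zero divergence, so $\Pi$ annihilates it. By Eq.~(\ref{trig}) and $w\in\ell^4$,
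\begin{equation}
\|\Pi\sin X_0\|_2\le C\|w\,w^d\|_2\to0\qquad(d\to\infty).
\label{res}
\end{equation}

There is $\delta_0>0$ such that, for all large $d$ and all $\|z\|_\infty\le\delta_0$, the field $\cos(X_0+z)$ is at least $-c_0/20$ on the eight core edges and at least $c_0/2$ on all others. Let $G$ be in the range of $\Pi$. Its value on a core edge is a signed sum of its values on the other three edges of the adjacent outer plaquette. These triples are disjoint and contain no core edges. The core edges therefore carry at most $3/4$ of $\|G\|_2^2$, and
\begin{equation}
\sum_e\cos(X_0+z)_e\,G_e^2\ge\kappa\|G\|_2^2,\qquad\kappa=c_0/12 .
\label{coer}
\end{equation}
It follows that $z\mapsto z-\Pi\sin(X_0+z)$ has Lipschitz constant at most $1-\kappa$ on the ball $\|z\|_2\le\delta_0$ in the range of $\Pi$. By (\ref{res}), it maps this ball into itself for large $d$. Its fixed point gives a field $X_1=X_0+z$ with $\Pi\sin X_1=0$.

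The field $X_1$ has circulations $2\pi$ and $-2\pi$ around the two cores, and none elsewhere. We remove them by adding $2\pi$, with a suitable common sign, on the $d$ vertical edges that cross the segment between the two centers. The resulting field $X\in\ell^2$ has no circulation, so the Fourier transform shows that $\Pi X=X$. As $\sin X=\sin X_1$, we get $X=\Pi h(X)$. As $\cos X=\cos X_1$, the bound (\ref{coer}) gives $\|\Pi(1-\cos X)\Pi\|_{2\to2}\le1-\kappa$. The moment satisfies
\[
|p|\ge2\pi d-\|h(X_1)\|_1\ge2\pi d-\tfrac16(2\|w\|_3+\delta_0)^3 .
\]
We fix $d$ so large that the right-hand side is positive.

\textit{Decay.} Write $h(X)=Y+HX$, where $Y$ is the restriction of $h(X)$ to a large finite set, and the multiplier $H$ vanishes on this set and obeys $|H|\le X^2/6$. Since $X\in\ell^2$, we can make $\|H\|_1$ as small as we wish. By (\ref{cz}) and the inequality $1+|e|\le(1+|e-e'|)(1+|e'|)$, the operator $\Pi H$ is then a contraction for the norm $\sup_e(1+|e|)^2|G(e)|$. It is also a contraction in $\ell^2$, and $\Pi Y$ has finite norm in both senses. Hence $X=\sum_{l\ge0}(\Pi H)^l\Pi Y$ satisfies $|X(e)|\le C(1+|e|)^{-2}$. This completes the proof of Lemma~\ref{lem_pair}.

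\begin{thebibliography}{99}
\bibitem{kura} Y. Kuramoto, \textit{Chemical Oscillations, Waves, and Turbulence} (Springer, Berlin, 1984).
\bibitem{pikov} A. Pikovsky, M. Rosenblum, and J. Kurths, \textit{Synchronization: A Universal Concept in Nonlinear Sciences} (Cambridge University Press, 2001).
\bibitem{poll} A. Pollakis, L. Wetzel, D. J. J\"org, W. Rave, G. Fettweis, and F. J\"ulicher, New J. Phys. \textbf{16}, 113009 (2014).
\bibitem{nr} V. Novi\v{c}enko and I. Ratas, \textit{In-phase synchronization in complex oscillator networks by adaptive delayed feedback control}, Phys. Rev. E \textbf{98}, 042302 (2018).
\bibitem{pyr} K. Pyragas, Phys. Lett. A \textbf{170}, 421 (1992).
\bibitem{nov} V. Novi\v{c}enko, Phys. Rev. E \textbf{92}, 022919 (2015).
\bibitem{sts} P. S. Skardal, D. Taylor, and J. Sun, Phys. Rev. Lett. \textbf{113}, 144101 (2014).
\bibitem{hpc} H. Hong, H. Park, and M. Y. Choi, Phys. Rev. E \textbf{72}, 036217 (2005); arXiv:cond-mat/0408553.
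\bibitem{ssk} H. Sakaguchi, S. Shinomoto, and Y. Kuramoto, Prog. Theor. Phys. \textbf{77}, 1005 (1987).
\bibitem{sm} S. H. Strogatz and R. E. Mirollo, Physica D \textbf{31}, 143 (1988).
\bibitem{lee} T. E. Lee, H. Tam, G. Refael, J. L. Rogers, and M. C. Cross, Phys. Rev. E \textbf{82}, 036202 (2010); arXiv:1006.3600.
\bibitem{dcb} F. D\"orfler, M. Chertkov, and F. Bullo, Proc. Natl. Acad. Sci. USA \textbf{110}, 2005 (2013).
\bibitem{bacic} I. Ba\v{c}i\'c, C. Hartmann, P. C. B\"ottcher, D. Gross, A. Benigni, and D. Witthaut, arXiv:2610.24595 (2026).
\bibitem{pe} J. E. Paullet and G. B. Ermentrout, SIAM J. Appl. Math. \textbf{54}, 1720 (1994).
\bibitem{bram} J. J. Bramburger, J. Dyn. Differ. Equ. \textbf{31}, 469 (2019).
\bibitem{ho} T. Hudson and C. Ortner, SIAM J. Math. Anal. \textbf{47}, 291 (2015).
\bibitem{half} C. Schmaltz, P. Gwosdek, A. Bruhn, and J. Weickert, Comput. Graph. Forum \textbf{29}, 2313 (2010).
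\bibitem{ls} T. Leighton and P. Shor, Combinatorica \textbf{9}, 161 (1989).
\bibitem{tal} M. Talagrand, \textit{Upper and Lower Bounds for Stochastic Processes} (Springer, Berlin, 2014).
\bibitem{dw} J. Ding and M. Wirth, \textit{Correlation length of the two-dimensional random field Ising model via greedy lattice animal}, Duke Math. J. \textbf{172}, 1781 (2023); arXiv:2011.08768.
\bibitem{gale} D. Gale, Pacific J. Math. \textbf{7}, 1073 (1957).
\bibitem{stein} E. M. Stein, \textit{Harmonic Analysis} (Princeton University Press, 1993), Chaps.~I and VI.
\end{thebibliography}

\end{document}
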